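# The Minimax Jump Exponent for Segmenting Star-Shaped Regions in Kernel Convolution Textures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng (2020) considered textures obtained by convolving one white noise with a Gaussian kernel whose covariance drifts within each of two regions and jumps between them. The guarantee stated there for an $n\times n$ image requires a jump of order $\log n/\sqrt n$. We determine how far this power of $n$ can be improved when the boundary is a closed Lipschitz curve, star-shaped about the image center, and the relative drift is at most $n^{-1+o(1)}$ per pixel. For noise-free images and kernel covariances between $h^2I$ and $2h^2I$, with $h$ bounded below, the smallest relative jump that permits consistent segmentation is, up to a factor $n^{o(1)}$, the median of $n^{-1}$, $e^{-\pi^2h^2}$ and $n^{-1/2}$. For other kernel shapes, the middle term is set by the covering radius of a lattice. Below the threshold, every method has worst-case error rate at least $1/10$. Above it, joining the pixels at which a local feature is large recovers the region.

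## 1 Introduction

A basic question in image segmentation is how small the difference between two regions can be before their boundary is lost. It has mostly been studied for regions that differ in mean, from the minimax theory of Korostelev and Tsybakov (1993) to work on faint edges (Ofir et al., 2020) and on patches in dependent noise (Bonnerjee et al., 2026). Textured regions differ in covariance. For these, Arias-Castro et al. (2018) studied the detection of a stationary Gaussian Markov patch in white noise.

Zheng (2020) allowed the covariance to drift inside each region. The worked example of that paper is the model of Higdon et al. (1999), in which each pixel averages a common white noise against its own Gaussian kernel. The kernel covariance may change by $O(\sqrt{\log n}/n)$ per pixel, and single-linkage clustering of local autocovariances is stated to be consistent when it jumps by order $\log n/\sqrt n$ across the boundary. To our knowledge, neither a lower bound nor a guarantee for jumps below $n^{-1/2}$ is available for this model.

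We find the optimal exponent for closed star-shaped Lipschitz boundaries, under Assumptions 1–4 below. Let $\Sigma$ be the smallest permitted kernel covariance, in pixel units, and let $\tau\ge0$ be the level of additive sensor noise. When $\tau>0$ we require the kernel width to be $n^{o(1)}$. The critical relative jump is
$$
n^{o(1)}\cdot\operatorname{median}\{n^{-1},\ \varepsilon,\ n^{-1/2}\},\qquad \varepsilon=\max\{e^{-\rho_\Sigma^2/2},\tau\},
$$
where $\rho_\Sigma$ is the covering radius of $2\pi\mathbb Z^2$ in the norm $(\xi^T\Sigma\xi)^{1/2}$. So Zheng's exponent $1/2$ is optimal for kernels of bounded width. Without sensor noise it rises to $1$ at a width of order $\sqrt{\log n}$, and it never exceeds $1$.

The closest earlier result is that of Keshavarz et al. (2018), who showed that smoothness makes a jump in the mean of a stationary one-dimensional Gaussian process easier to detect. Here the jump in the image is random, the covariance drifts, and the boundary has an unknown shape. The shape matters because a straight edge need not emit anything near the frequency at which the texture is weakest. We show that the corners of the digitized region do, and that they determine the region. This uses Mahler's (1962) measure, in the spirit of the subarc inequalities of Borwein and Erdélyi (1997).

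The lower bound hides the boundary along an unpredictable path of Benjamini et al. (1998). The use of such paths as priors is due to Arias-Castro et al. (2008), who worked with independent noise. The new step is a whitening estimate that applies although the covariance matrix may be polynomially ill-conditioned.

Section 2 sets out the model and proves the lower bound. Section 3 gives a method and the matching upper bound. Section 4 discusses the scope of the results.

## 2 Invisible Jumps

### 2.1 Model

The pixels are $\mathcal T=\mathbb Z^2\cap[-n/2,n/2)^2$. We write $|\cdot|$ for the Euclidean norm, $\langle z\rangle=1+|z|$, and $\|A\|$ for the largest absolute entry of a matrix. Angles lie in $(-\pi,\pi]$ or are taken modulo $2\pi$, and $\arg 0=0$.

Fix a positive definite $2\times2$ matrix $A_*$ with $\|A_*\|=1$, and let $\mathcal A=\{A: A_*\preceq A\preceq 2A_*\}$. Let $K_A$ be the $N(0,A)$ density, $\phi$ a white noise on $\mathbb R^2$, and $Z_t$ standard normal variables, all independent. We observe
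$$
X_t=F(t,A_t)+\tau Z_t,\quad t\in\mathcal T,\qquad F(t,A)=h\int K_{h^2A}(z-t)\,d\phi(z),
$$
where the matrices $A_t\in\mathcal A$ are unknown. Fix also $M\ge1$, $h_0>0$ and $a>0$. The quantities $h,\tau,L$ may depend on $n$.

**Assumption 1.** The boundary is $\Gamma=\{z:|z|=n\,r(\arg z)\}$, where $r$ is $2\pi$-periodic and $M$-Lipschitz with values in $[1/10,2/5]$. The region $\mathcal G_1$ consists of the pixels on or inside $\Gamma$, and $\mathcal G_0=\mathcal T\setminus\mathcal G_1$.

**Assumption 2.** For $s,t$ in the same region, $\|A_t-A_s\|\le L|t-s|/n$.

**Assumption 3.** For $s,t$ in different regions with $|t-s|<\sqrt n\log n$, we have $\|A_t-A_s\|\ge n^{-a}$.

Zheng's example has $\tau=0$, with $h=1$ if lengths are measured in pixels and $h=n$ if the image has unit side. Its two assumptions are Assumptions 2 and 3 with $L\asymp\sqrt{\log n}$ and a jump of order $\log n/\sqrt n$.

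Put $|\xi|_*^2=\xi^TA_*\xi$ and
$$
q(\omega)=\min_{\nu\in\mathbb Z^2}|\omega+2\pi\nu|_*^2,\qquad \rho^2=\max_\omega q(\omega),\qquad \varepsilon=\max\{e^{-h^2\rho^2/2},\tau\}.
$$

**Assumption 4.** We have $h\ge h_0$, $0\le\tau\le1$ and $1\le L\le n^{o(1)}$. Either $\tau\equiv0$ or $h=n^{o(1)}$. The limit $\theta=\lim\log(1/\varepsilon)/\log n\in[0,\infty]$ exists.

In particular, $\theta<\infty$ implies $h=n^{o(1)}$. Define the minimax error rate and the critical exponent by
$$
\mathcal R_n(a)=\inf_{\hat{\mathcal G}}\sup\ \frac1{n^2}\,\mathbb E\min_{k=0,1}|\hat{\mathcal G}\triangle\mathcal G_k|,\qquad a^*=\min\{1,\max\{1/2,\theta\}\}.
$$
The supremum is over all $\Gamma$ and $(A_t)$ satisfying Assumptions 1–3. Throughout, $n$ is large, and the constants $c,C$ and all $o(1)$ terms are uniform over these choices.

We record some identities. Gaussian convolution and Plancherel's theorem give
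$$
\mathbb E F(t,A)F(s,A')=K_{A+A'}\Big(\frac{t-s}h\Big),\tag{1}
$$
$$
\operatorname{Var}\sum_jc_jF(t_j,A^{(j)})=\frac1{4\pi^2}\int_{\mathbb R^2}\Big|\sum_jc_je^{-\xi^TA^{(j)}\xi/2}e^{i\xi\cdot t_j/h}\Big|^2d\xi.\tag{2}
$$
By (2), $F(t,A)-F(t,A')$ has standard deviation at most $C\|A-A'\|$.

We give the frequency torus $\mathbb R^2/2\pi\mathbb Z^2$ total measure one. By Poisson summation, $F(\cdot,A)$ has spectral density on $\mathbb Z^2$ equal to
$$
f_A(\omega)=h^2\sum_{\nu\in\mathbb Z^2}e^{-h^2(\omega+2\pi\nu)^TA(\omega+2\pi\nu)}.
$$
Factoring out $e^{-h^2q(\omega)}$ and using $h\ge h_0$ gives, for each fixed $p\ge0$,
$$
\sum_\nu\langle\omega+2\pi\nu\rangle^pe^{-h^2|\omega+2\pi\nu|_*^2}\le Ce^{-h^2q(\omega)}.\tag{3}
$$
Hence $f_A\le Ch^2e^{-h^2q}$ for all $A\in\mathcal A$. Also $f_{A_*}\ge h^2e^{-h^2q}$.

### 2.2 Construction

Until Theorem 2.4, assume $\max\{1/2,\theta\}<a\le1$, so that $h=n^{o(1)}$. Set
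$$
\Delta=n^{-a},\qquad w=2\sqrt n\log n,\qquad \mu=\Delta/\varepsilon+\Delta w.
$$
Then $\mu\le n^{-\kappa}$ for some fixed $\kappa\in(0,1/2)$.

Given $\Gamma$, let $\delta_t=\operatorname{dist}(t,\Gamma)$. On all of $\mathbb Z^2$ define
$$
A_t=(1+d_t)A_*,\qquad d_t=2\Delta\,(1-\delta_t/w)_+\,\mathbf 1\{t\in\mathcal G_1\},
$$
and extend $X$ to $\mathbb Z^2$ accordingly. Assumption 2 holds because $2\Delta/w\le1/n$. Assumption 3 holds because a pixel of $\mathcal G_1$ within $w/2$ of $\mathcal G_0$ has $d_t\ge\Delta$.

We choose $\Gamma$ at random. By Theorem 1.1 of Benjamini et al. (1998), there is an integer-valued process $(\Xi_j)_{j\ge0}$ with steps $\pm1$ such that
$$
\mathbb P(\Xi_j=x\mid\Xi_0,\dots,\Xi_i)\le C(j-i)^{\kappa-1}\qquad\text{for all } x \text{ and } i<j.
$$
For $y_0=\lceil n/10\rceil$ or $y_0=\lceil3n/10\rceil$, let
$$
Y_j=y_0+\operatorname{dist}\big(\Xi_j,\,2\lfloor n/20\rfloor\mathbb Z\big).
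$$
Interpolate $Y$ linearly and set $r(\varphi)=Y_{n|\varphi|}/n$ for $|\varphi|\le\pi$. This gives two priors supported on curves satisfying Assumption 1.

In an interval of length $8n$, only boundedly many values of $\Xi_j$ give the same value of $Y_j$. Therefore
$$
\mathbb P(Y_j=y\mid\Xi_0,\dots,\Xi_i)\le C(j-i)^{\kappa-1},\qquad 0\le i<j\le4n.\tag{4}
$$

### 2.3 Theory

The visibility of the perturbation near a pixel will be controlled by
$$
\beta_t=\beta(\delta_t),\qquad \beta(y)=\mu\big[\langle y\rangle^{-2}+w^{-1}\langle y/w\rangle^{-2}\big].
$$

**Lemma 2.1.** For all $s,t\in\mathbb Z^2$,
$$
d_t\le C\beta_t,\qquad \beta_s\le\langle t-s\rangle^2\beta_t,\qquad |d_t-d_s|\le C\varepsilon\langle t-s\rangle^3\beta_t.
$$

*Proof.* If $d_t\neq0$, then $\delta_t\le w$ and $\beta_t\ge\mu/(4w)\ge\Delta/4$. The second bound follows from $|\delta_t-\delta_s|\le|t-s|$.

For the third, first let $s,t$ be neighbors. If exactly one is in $\mathcal G_1$, then $\delta_t\le1$ and $|d_t-d_s|\le2\Delta\le2\varepsilon\mu\le8\varepsilon\beta_t$. Otherwise $|d_t-d_s|\le(2\varepsilon\mu/w)\mathbf 1\{\delta_t\le w+1\}\le C\varepsilon\beta_t$. For general $s,t$, sum along a shortest lattice path and use the second bound. ∎

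Let $f=f_{A_*}+\tau^2$, so that $c\varepsilon^2\le f\le Ch^2$. Let $g$ be the real even sequence with Fourier series $f^{-1/2}$, and put $W=g*X$. If $d$ were zero, $W$ would be standard white noise. Although $g$ can amplify by about $1/\varepsilon$, the next lemma shows that this factor acts only on the increments of $d$.

**Lemma 2.2.** Given $\Gamma$, the covariance of $W$ is $I+H$, where $\sum_v|H_{uv}|\le n^{o(1)}\beta_u$ for all $u$.

*Proof.* Write $\prec$ for inequality up to a factor $n^{o(1)}$. For $0\le x\le2$, let $G_x(z)=K_{(2+x)A_*}(z/h)$. Its Fourier series is
$$
\hat G_x(\omega)=h^2\sum_\nu e^{-(1+x/2)h^2|\omega+2\pi\nu|_*^2}.
$$
Differentiating in $x$ or $\omega$ multiplies each term by a polynomial in $h$, $x$ and $\omega+2\pi\nu$. By (3), every derivative of fixed order is $\prec f$ in modulus. Consequently the derivatives of $f^{-1/2}$ and $f^{-1}$ are $\prec f^{-1/2}$ and $\prec f^{-1}$, respectively. Integrating by parts six times gives, uniformly in $x$,
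$$
\varepsilon|g(z)|+|g*g*\partial_xG_x(z)|+|g*\partial_xG_x(z)|+|\partial_x^2G_x(z)|\prec\langle z\rangle^{-6}.\tag{5}
$$

By (1),
$$
H_{uv}=\sum_{t,s}g(u-t)g(v-s)\,[G_{d_t+d_s}-G_0](t-s).
$$
Split the bracket into four terms:
$$
\begin{aligned}
&[G_{d_u+d_v}-G_0]+[G_{d_t+d_v}-G_{d_u+d_v}]+[G_{d_u+d_s}-G_{d_u+d_v}]\\
&\qquad+[G_{d_t+d_s}-G_{d_t+d_v}-G_{d_u+d_s}+G_{d_u+d_v}].
\end{aligned}
$$
For the first term, both sums are convolutions. For the second, the sum over $s$ is a convolution, and for the third, the sum over $t$ is. The fourth is bounded by $|d_t-d_u||d_s-d_v|\sup_x|\partial_x^2G_x|$.

Define the symmetric matrices $\Pi_{ut}=\langle u-t\rangle^{-6}$ and $D_{ut}=\varepsilon^{-1}|d_u-d_t|\Pi_{ut}$. Applying (5) to each term yields
$$
|H_{uv}|\prec(d_u+d_v)\Pi_{uv}+(D\Pi)_{uv}+(\Pi D)_{uv}+(D\Pi D)_{uv}.
$$
Entrywise we have $\Pi\mathbf 1\le C$ and $\beta\le1$. Lemma 2.1 gives $d\le C\beta$, $\Pi\beta\le C\beta$ and $D\mathbf 1\le C\beta$. So each of the four terms has $u$th row sum at most $C\beta_u$. ∎

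**Lemma 2.3.** Let $\beta_t,\beta'_t$ come from two independent curves drawn from the same prior. If $0\le\lambda\le n^{o(1)}$, then $\mathbb E\exp(\lambda\sum_t\beta_t\beta'_t)\to1$.

*Proof.* For $|t|>n$ we have $\beta_t,\beta_t'\le C\mu w/|t|^2$. These sites contribute at most $C\mu^2$ to the sum.

Group the other sites by $j=\lfloor n|\arg t|\rfloor$ and $l=\lfloor|t|\rfloor$. Each group has boundedly many members. By Lemma A.1, $|l-Y_j|\le C(1+\delta_t)$, so $\beta_t\le C\beta(l-Y_j)$. Writing $U(y)=\sum_{l\in\mathbb Z}\beta(l)\beta(l-y)$, we get
$$
\sum_t\beta_t\beta'_t\le C\mu^2+C\sum_{j=0}^{4n}U(Y_j-Y'_j),\qquad \sum_{y\in\mathbb Z}U(y)\le C\mu^2.
$$

We finish with the argument of Khas'minskii (1959). Condition on the second curve and let $x_j=e^{C\lambda U(Y_j-Y_j')}-1\le2C\lambda U(Y_j-Y_j')$. By (4), there is $\eta=O(\lambda\mu^2n^\kappa)=o(1)$ such that
$$
x_0\le\eta,\qquad \mathbb E\Big[\sum_{i<j\le 4n}x_j\ \Big|\ \Xi_0,\dots,\Xi_i\Big]\le\eta\quad\text{for all } i.
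$$
Successive conditioning gives $\mathbb E\sum_{0<j_1<\dots<j_p}x_{j_1}\cdots x_{j_p}\le\eta^p$. Hence $\mathbb E\prod_j(1+x_j)\le(1+\eta)/(1-\eta)\to1$. ∎

**Theorem 2.4.** Under Assumptions 1–4, if $a>a^*$, then $\liminf_n\mathcal R_n(a)\ge1/10$.

*Proof.* First let $a\le1$, so that the construction applies. Take either prior and any finite set of sites. By Lemmas A.2 and 2.2, the chi-squared divergence of the mixture law of $W$ on these sites from white noise is at most
$$
\mathbb E\exp\Big(n^{o(1)}\sum_t\beta_t\beta'_t\Big)-1.
$$
This tends to zero by Lemma 2.3, and it does not depend on the finite set. So the mixture law of the whole field $W$ is within $o(1)$ of white noise in total variation.

Convolving $W$ with the absolutely summable Fourier coefficients of $f^{1/2}$ recovers $X$ almost surely, whatever $\Gamma$ is. Thus the two priors give laws of $X$ at total variation distance $o(1)$.

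Couple the two experiments so that their images agree with probability $1-o(1)$. The first inner region lies in the disc of radius $0.15n+1$. The second contains the disc of radius $0.3n$ and lies in that of radius $0.35n+1$. Their symmetric difference therefore has between $0.21n^2$ and $0.39n^2$ pixels. When the images agree, the two error rates of any estimator add up to at least $0.21$. So one of its two Bayes risks is at least $0.105-o(1)$.

Now let $a>1$, and take
$$
A_t=\big(1+n^{-a}\mathbf 1\{|t|\le0.15n\}+n^{-a}\mathbf 1\{|t|\le0.3n\}\big)A_*.
$$
Since $2n^{-a}\le1/n$, this one field satisfies the assumptions with either circle as its boundary. The same conclusion follows. ∎

## 3 Visible Jumps

### 3.1 Method

We flag pixels of $\mathcal U=\{t\in\mathcal T:n/20\le|t|\le9n/20\}$ by one of two local rules, and join the flagged pixels.

*Spectral rule, for $a<\min\{1,\theta\}$.* Fix $b\in(a,\min\{1,\theta\})$. Let $B$ be a fixed disc in the frequency torus, centered at a maximizer of $q$, and let $2B$ be the concentric disc of twice the radius. Take $B$ so small that $\gamma=\inf_{2B}q/\rho^2$ is positive and $\gamma\theta>b$. Write $|B|$ for its measure and $\|P\|_B^2=|B|^{-1}\int_B|P|^2$.

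Let $R=\lceil(\log n)^{3/2}\rceil$ and $S_t=t+\{-R,\dots,R\}^2$. Define
$$
\psi(s)=16^{-R}\binom{2R}{R+s_1}\binom{2R}{R+s_2},\qquad T_t(\omega)=\sum_{s\in S_t}\psi(s-t)X_se^{-i\omega\cdot s}.
$$
Flag $t$ if $\|T_t\|_B>n^{-b}$. This is a Gabor-type energy feature (Jain and Farrokhnia, 1991), tuned to the band in which the texture is weakest. We will use that $\sum_s\psi(s)=1$, that $\psi(0)\ge(2R+1)^{-2}$, and that $\hat\psi(\omega)=\cos^{2R}(\omega_1/2)\cos^{2R}(\omega_2/2)$.

*Covariance rule, for $a<1/2$.* Fix $b\in(a,1/2)$ and a sufficiently large constant $C_0$. With $m=\lceil\sqrt n\rceil$, let
$$
\hat C_u(i)=(2m+1)^{-2}\sum_{\|s-u\|_\infty\le m}X_sX_{s+i},\qquad i\in\{0,1\}^2.
$$
These are essentially Zheng's features at four lags. Flag $t$ if $\|\hat C_u-\hat C_{u'}\|_\infty>n^{-b}$ for some pixels $u,u'$ within distance $C_0m$ of $t$.

**Algorithm 1: Segmentation by joining flagged pixels**

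1. Apply the chosen rule to every $t\in\mathcal U$.
2. Keep one flagged pixel in each direction from the origin in which there is one. Order these pixels cyclically by angle.
3. Return the set $\hat{\mathcal G}$ of pixels in the triangles formed by the origin and two consecutive kept pixels.

### 3.2 Theory

Fix an integer $J\ge1$, on which constants may now depend. Consider distinct pixels $t_1,\dots,t_J$ of one region $\mathcal G_k$ with $|t_j|\le2n/5$. We call them a *corner sequence* if each $t_j$ is a vertex of the convex hull of
$$
(\mathcal G_k\cap S_{t_j})\setminus\{t_1,\dots,t_{j-1}\}.
$$
For each $l=1,\dots,J$, at least one of the pixels $t_j\pm(l,0)$ is then missing from this set. Fewer than $J$ pixels were removed, so $t_j$ is within distance $J$ of the other region. In particular $t_j\in\mathcal U$, and $S_{t_j}$ meets both regions.

**Lemma 3.1.** Let $\zeta\to0$ with $\zeta n/R\to\infty$. Every curve $\Gamma$ satisfying Assumption 1 has a family of at most $C\zeta^{-2}$ corner sequences with the following property. If each sequence contains a flagged pixel, and all flagged pixels are within $\zeta n$ of $\Gamma$, then all pixels of $\hat{\mathcal G}\triangle\mathcal G_1$ are within $C\zeta n$ of $\Gamma$.

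*Proof.* The function $p=1/r$ is Lipschitz with values in $[5/2,10]$. Over an angular interval $I=[\varphi_1,\varphi_2]$ of length at most $3$, a line segment has equation $|z|=n/\ell(\arg z)$, where
$$
\ell(\varphi)=\frac{\ell(\varphi_1)\sin(\varphi_2-\varphi)+\ell(\varphi_2)\sin(\varphi-\varphi_1)}{\sin(\varphi_2-\varphi_1)}.\tag{6}
$$
On $I$ the two weights are nonnegative, with sum between $1$ and $1/\cos(|I|/2)$. Let $\ell_I$ be the function (6) that agrees with $p$ at both ends. Since $p$ is Lipschitz, $\ell_I$ is a sinusoid of bounded amplitude.

Take an equally spaced grid of angles with mesh between $\zeta/2$ and $\zeta$. Call $I$ *bent* if its ends are on the grid, $|I|\le3$, and $\max_I|\ell_I/p-1|>\zeta$. Every grid interval with length in $[2.8,3]$ is bent, because $\ell_I\ge2.5/\cos1.4>14$ at its midpoint.

We attach to each bent interval a corner sequence whose angles are interior to it. The function $\Lambda(z)=|z|\ell_I(\arg z)/n$ is linear, with gradient $O(1/n)$. In the sector over $I$, it is at most $\ell_I/p$ on $\mathcal G_1$, at least $\ell_I/p$ on $\mathcal G_0$, and equal to $\ell_I/p$ on $\Gamma$. Also, any angle with $|\ell_I/p-1|\ge\zeta/2$ is at least $c\zeta$ from the ends of $I$.

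Suppose that $\ell_I/p>1+\zeta$ at some angle. By Lemma A.1, there are $J$ pixels of $\mathcal G_1$ within bounded distance of the corresponding point of $\Gamma$. They lie in the sector and have $\Lambda\ge1+\zeta/2$.

List the pixels of $\mathcal G_1$ in the sector by decreasing $\Lambda$, breaking ties lexicographically, and take the first $J$. They too have $\Lambda\ge1+\zeta/2$. So their norms are at least $cn$, and their angles are at least $c\zeta$ from the ends of $I$. Their windows therefore lie in the sector, and the ordering makes them a corner sequence.

If instead $\ell_I/p<1-\zeta$ at some angle, list the pixels of $\mathcal G_0$ in the sector by increasing $\Lambda$. The first $J$ have $\Lambda\le1-\zeta/2$. Since $\ell_I\ge5/2$ on $I$, their norms lie in $[n/10,2n/5]$, and the same argument applies.

Now let $\varphi_1<\varphi_2$ be consecutive flagged angles. The interval between them contains no bent interval, so its length is at most $2.9$. Over it, the estimated boundary is $|z|=n/\hat p(\arg z)$, where $\hat p$ has the form (6). By Lemma A.1, $|\hat p-p|\le C\zeta$ at both ends.

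If $\varphi_2-\varphi_1\le3\zeta$, this gives $|\hat p-p|\le C\zeta$ throughout. Otherwise let $I$ be the largest grid interval in $[\varphi_1,\varphi_2]$. It is not bent, so $|\ell_I-p|\le C\zeta$ on $[\varphi_1,\varphi_2]$. Applying (6) to $\hat p-\ell_I$ again gives $|\hat p-p|\le C\zeta$. ∎

In the next three lemmas we assume $a<\min\{1,\theta\}$ and study the spectral rule. Let $A_s^k$ be the kernel matrix at a pixel of $\mathcal G_k$ nearest to $s$. Set
$$
V_s=F(s,A_s^1)-F(s,A_s^0),\qquad \sigma_s=\|A_s^1-A_s^0\|.
$$
If $s$ and $s'$ are within $3R$ of $\mathcal G_k$, Assumption 2 gives
$$
\|A_s^k-A_{s'}^k\|\le L(|s-s'|+6R)/n.\tag{7}
$$
If $S_t$ meets both regions, Assumption 3 and (7) give $n^{-a}\le\sigma_s\le2\sigma_t$ for all $s\in S_t$.

Define
$$
N_t^k(\omega)=\sum_{s\in S_t}\psi(s-t)\big(F(s,A_s^k)+\tau Z_s\big)e^{-i\omega\cdot s},\qquad 
P_t^k(\omega)=\sum_{s\in S_t\cap\mathcal G_k}\psi(s-t)V_se^{-i\omega\cdot s}.
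$$
Then
$$
T_t=N_t^0+P_t^1=N_t^1-P_t^0.\tag{8}
$$

**Lemma 3.2.** With probability at least $1-1/n$, we have $\|N_t^k\|_B\le n^{-b}$ for all $t\in\mathcal U$ and all $k$ such that $S_t$ meets $\mathcal G_k$.

*Proof.* Fix $b'\in(b,\min\{1,\gamma\theta\})$ and $\omega\in B$. By (7), replacing every $A_s^k$ with $A=A_t^k$ changes $N_t^k(\omega)$ by at most $CLR/n$ in $L^2(\mathbb P)$. The sensor noise contributes at most $\tau\le\varepsilon$. Both are $O(n^{-b'})$.

What remains has second moment
$$
\int|\hat\psi(\omega-\omega')|^2f_A(\omega')\,d\omega'\le\sup_{2B}f_A+e^{-cR}\int f_A\le Ch^2e^{-\gamma h^2\rho^2}+Ce^{-cR}.
$$
The first term on the right is $O(\varepsilon^{2\gamma'})$ for every fixed $\gamma'\in(0,\gamma)$. The second is smaller than any power of $n$. So $\mathbb E|N_t^k(\omega)|^2\le Cn^{-2b'}$.

Gaussian moment bounds and Jensen's inequality give $\mathbb E\|N_t^k\|_B^{2p}\le C_pn^{-2pb'}$ for every integer $p\ge1$. Take $p$ large and apply Markov's inequality and a union bound. ∎

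The jump $V_t$ is random and can be nearly zero at a given corner. The next lemma lets us rule this out along a whole corner sequence.

**Lemma 3.3.** Suppose that $J=1$ or $h=n^{o(1)}$. For any corner sequence, the covariance matrix of $v=(V_{t_j}/\sigma_{t_j})_{j\le J}$ has smallest eigenvalue at least $ch^{-2(J-1)}$.

*Proof.* Take real $c_1,\dots,c_J$ with $\max_j|c_j|=1$. The order of the pixels plays no role here, so assume $|c_1|=1$. Put $x_j=(t_j-t_1)/h$ and
$$
\Psi_j(\xi)=\sigma_{t_j}^{-1}\big(e^{-\xi^TA^1_{t_j}\xi/2}-e^{-\xi^TA^0_{t_j}\xi/2}\big),\qquad \Psi(\xi)=\sum_jc_j\Psi_j(\xi)e^{i\xi\cdot x_j}.
$$
By (2), $\operatorname{Var}(\sum_jc_jv_j)=(2\pi)^{-2}\int|\Psi|^2$.

On $\{|\xi|\le2\}$, the map $A\mapsto e^{-\xi^TA\xi/2}$ is Lipschitz into $C^1$. Together with (7) and $\sigma_{t_j}\ge n^{-a}$, this gives
$$
\|\Psi_j\|_{C^1}\le C,\qquad \|\Psi_j-\Psi_1\|_{C^1}\le Cn^{a-1}LR\,|t_j-t_1|.
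$$
We have $|\Psi_1|\ge c$ at a unit eigenvector of $A^1_{t_1}-A^0_{t_1}$ whose eigenvalue has largest modulus. After decreasing $c$, the same holds on a disc of fixed radius around it.

Let $\chi$ be a translate of a fixed smooth bump, supported in that disc and with integral one. Define
$$
\chi_1=\prod_{j\ge2}\big(1-i|x_j|^{-2}x_j\cdot\nabla\big)\chi.
$$
Integration by parts shows that $\int\chi_1=1$ and $\int\chi_1e^{i\xi\cdot x_j}d\xi=0$ for $j\ge2$. Since $|x_j|\ge1/h$ for $j\ge2$, we have $\|\chi_1\|_{C^1}\le Ch^{J-1}$. Therefore
$$
\int\Psi\,\frac{\chi_1}{\Psi_1}=c_1+\sum_{j\ge2}c_j\int\chi_1\,\frac{\Psi_j-\Psi_1}{\Psi_1}\,e^{i\xi\cdot x_j}\,d\xi.
$$
One more integration by parts gains the factor $1/|x_j|=h/|t_j-t_1|$. Each term with $j\ge2$ is thus at most $Ch^Jn^{a-1}LR=o(1)$. The left side has modulus at least $1/2$, and the Cauchy–Schwarz inequality gives $\int|\Psi|^2\ge ch^{-2(J-1)}$. ∎

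**Lemma 3.4.** Suppose that $J=1$ or $h=n^{o(1)}$. For any corner sequence in $\mathcal G_k$,
$$
\mathbb P\Big(\max_j\|P^k_{t_j}\|_B\le2n^{-b}\Big)\le n^{-J(b-a)+o(1)}.
$$

*Proof.* Regress on the vector $v$ of Lemma 3.3. This gives $V_s=E_s(v)+V_s^\perp$, where $E_s$ is linear and the family $V^\perp$ is independent of $v$. We have $E_{t_j}(x)=\sigma_{t_j}x_j$. By Lemma 3.3, $|E_s(x)|\le n^{o(1)}\sigma_s\|x\|_\infty$.

For $x\in\mathbb R^J$ let
$$
Q_j^x(\omega)=\sigma_{t_j}^{-1}\sum_{s\in S_{t_j}\cap\mathcal G_k}\psi(s-t_j)E_s(x)e^{-i\omega\cdot s}.
$$
We claim that
$$
\max_j\|Q_j^x\|_B\ge n^{-o(1)}\|x\|_\infty.\tag{9}
$$
Take $\|x\|_\infty=1$, call the left side $y_0$, and assume $y_0\le1$. Put $y_j=y_0+2\sum_{i\le j}|x_i|$.

The coefficients of $Q_j^x$ have absolute sum at most $n^{o(1)}$. Delete the terms at $t_i$ for $i<j$, whose coefficients have modulus at most $2|x_i|$. The remaining polynomial has $B$-norm at most $y_{j-1}$, and its coefficient at the vertex $t_j$ is $\psi(0)x_j$. Lemma A.3 gives $|x_j|\le n^{o(1)}y_{j-1}^{|B|}$.

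Since $y_{j-1}$ is bounded, it follows that $y_j\le n^{o(1)}y_{j-1}^{|B|}$. Iterating gives $2\le y_J\le n^{o(1)}y_0^{|B|^J}$, which proves (9).

Now condition on $V^\perp$. If two values $x,x'$ of $v$ both produce the event in the statement, then $\max_j\|Q_j^{x-x'}\|_B\le4n^{a-b}$. By (9), all such values lie in a cube of side $n^{a-b+o(1)}$. By Lemma 3.3, the density of $v$ is at most $n^{o(1)}$. ∎

**Theorem 3.5.** Under Assumptions 1–4, the following hold for Algorithm 1 with probability tending to one, uniformly over the model.

1. If $a<\min\{1,\theta\}$, every pixel misclassified under the spectral rule is within $Cn^{1-(b-a)/3}$ of $\Gamma$. If also $h=n^{o(1)}$, every such pixel is within $C(\log n)^2$ of $\Gamma$.
2. If $a<1/2$ and $h=n^{o(1)}$, every pixel misclassified under the covariance rule is within $C\sqrt n$ of $\Gamma$.

Consequently $\mathcal R_n(a)\to0$ for every $a<a^*$.

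*Proof. Part 1.* Work on the event of Lemma 3.2. If $t$ is farther than $2R$ from $\Gamma$, then $S_t$ lies in one region $\mathcal G_k$. So $T_t=N_t^k$, and $t$ is not flagged. By (8), a member $t$ of a corner sequence in $\mathcal G_k$ is flagged whenever $\|P_t^k\|_B>2n^{-b}$.

By Lemma 3.4, the conditions of Lemma 3.1 therefore fail with probability at most
$$
1/n+C\zeta^{-2}n^{-J(b-a)+o(1)}.
$$
For general $h$, take $J=1$ and $\zeta=n^{-(b-a)/3}$. For $h=n^{o(1)}$, take $J>3/(b-a)$ and $\zeta=(\log n)^2/n$.

*Part 2.* By (1), the covariance matrix of $X$ has row sums, and hence operator norm, at most $Ch^2$. Each $\hat C_u(i)$ is a quadratic form in $X$ whose matrix has Frobenius norm at most $1/m$. Its variance is thus at most $Ch^4/n$. For each fixed $p$, the $L^p$ norm of a centered Gaussian quadratic form is at most $C_p$ times its $L^2$ norm. A union bound shows that, with probability tending to one, all the $\hat C_u(i)$ are within $o(n^{-b})$ of their means.

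Let $\Phi_i(A)=K_{2A}(i/h)$. If $u$ is farther than $2m$ from $\Gamma$, then
$$
\mathbb E\hat C_u(i)=\Phi_i(A_u)+\tau^2\mathbf 1\{i=0\}+O(Lm/n).
$$
On $\mathcal A$, each $\Phi_i$ is Lipschitz and lies between two positive constants, uniformly in $h\ge h_0$. The identity $i^TA^{-1}i=4h^2\log(\Phi_0(A)/\Phi_i(A))$ at the three nonzero lags determines $A$, and gives
$$
\|A-A'\|\le Ch^2\|\Phi(A)-\Phi(A')\|_\infty.\tag{10}
$$

Since $Lm/n=o(n^{-b})$, no pixel farther than $(C_0+2)m$ from $\Gamma$ is flagged. Now let $t$ be within distance $1$ of $\Gamma$. Move radially inward and outward by $C_0m/2$, and round to pixels $u,u'$. For large $C_0$, Lemma A.1 shows that they lie on opposite sides of $\Gamma$, at distance more than $2m$ from it. By Assumption 3 and (10), their features differ by at least $n^{-a-o(1)}$, so $t$ is flagged. Apply Lemma 3.1 with $J=1$ and $\zeta=(C_0+2)m/n$.

*Consistency.* If $a<a^*$, then either $a<\min\{1,\theta\}$ or $\theta\le a<1/2$. In the second case $h=n^{o(1)}$, so one of the two parts always applies. Since $\Gamma$ has length $O(n)$, only $o(n^2)$ pixels lie within distance $o(n)$ of it. ∎

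Part 2 has the exponent stated by Zheng (2020). We proved it directly because the auxiliary lemma used there bounds feature differences from above, whereas crossing the boundary calls for the reverse inequality (10).

### 3.3 Example

Take $A_*=I$ and $\tau=0$. The function $q$ is largest at $(\pi,\pi)$, so $\varepsilon=e^{-\pi^2h^2}$ and $\theta=\lim\pi^2h^2/\log n$. Theorems 2.4 and 3.5 give three regimes.

| Kernel width | Critical jump |
|---|---|
| $\theta\le1/2$, including bounded $h$ | $n^{-1/2+o(1)}$ |
| $1/2\le\theta\le1$ | $n^{-\theta+o(1)}$ |
| $\theta\ge1$, including $h=n$ | $n^{-1+o(1)}$ |

The whole improvement takes place as $h$ grows from $\sqrt{\log n}/(\pi\sqrt2)$ to $\sqrt{\log n}/\pi$. For $1/2\le\theta<\infty$, the transition in $a$ is abrupt. When $a>a^*$, the minimax error rate is at least $1/10$ asymptotically. When $a<a^*$, the boundary is located to within $O((\log n)^2)$ pixels.

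## 4 Discussion

The theorems determine the exponent of the critical jump. They do not determine the factor $n^{o(1)}$, and so they do not decide whether the logarithm in Zheng's condition is needed for kernels of bounded width.

The lower bound extends to any larger class of boundaries. The upper bound uses a known center to order the flagged pixels, and it uses the fact that a closed curve must bend. It does not cover a straight boundary that crosses the whole image. The hidden curves are rough, so the threshold may be smaller for smooth boundaries. Sensor noise combined with polynomially wide kernels is also not covered.

The covering radius shows that the shape of the kernel matters as well as its size. Among planar lattices of a given covolume, the hexagonal lattice has the least covering radius (Kershner, 1939). For fixed $\det(h^2A_*)$, the quantity $\varepsilon$ is therefore largest when $A_*$ has diagonal entries $1$ and off-diagonal entries $1/2$. In the middle regime, this elliptical kernel requires a polynomially larger jump than a round kernel of the same area.

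## A Miscellanea

### A.1 Auxiliary results

The following facts are standard, and we include their short proofs.

**Lemma A.1.** Under Assumption 1, for $|z|\le n$,
$$
\operatorname{dist}(z,\Gamma)\le\big||z|-nr(\arg z)\big|\le C\operatorname{dist}(z,\Gamma).
$$

*Proof.* The first inequality is clear, and so is the second when $\operatorname{dist}(z,\Gamma)\ge n/20$. Otherwise, the segment from $z$ to a nearest point of $\Gamma$ stays outside the disc of radius $n/20$. There the function $|z|-nr(\arg z)$ is locally $(1+20M)$-Lipschitz, and it vanishes on $\Gamma$. ∎

**Lemma A.2.** Let $H,H'$ be finite symmetric matrices with absolute row sums $\alpha_u,\alpha'_u\le1/2$. Let $\mathcal L,\mathcal L'$ be the densities of $N(0,I+H)$ and $N(0,I+H')$ with respect to $N(0,I)$. Then, under $N(0,I)$,
$$
\mathbb E\,\mathcal L\mathcal L'\le\exp\Big(\sum_u\alpha_u\alpha'_u\Big).
$$

*Proof.* Both matrices have operator norm at most $1/2$. Gaussian integration gives
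$$
\log\mathbb E\,\mathcal L\mathcal L'=-\tfrac12\log\det(I-HH')=\sum_{p\ge1}\frac{\operatorname{tr}[(HH')^p]}{2p}.
$$
The nuclear norm of $HH'$ is at most the sum of its absolute entries, which is at most $\sum_u\alpha_u\alpha'_u$. Hence $|\operatorname{tr}[(HH')^p]|\le4^{1-p}\sum_u\alpha_u\alpha'_u$. Summing over $p$ gives the bound. ∎

**Lemma A.3.** Let $S\subset\mathbb Z^2$ be finite, let $t$ be a vertex of its convex hull, and let $P(\omega)=\sum_{s\in S}c_se^{-i\omega\cdot s}$. Then
$$
|c_t|\le\|P\|_B^{|B|}\Big(\sum_s|c_s|\Big)^{1-|B|}.
$$

*Proof.* Assume $c_t\ne0$. Choose $\nu\in\mathbb Z^2$ with $\nu\cdot(t-s)>0$ for all other $s\in S$. For fixed $\omega$, the function $u\mapsto e^{i(\omega+u\nu)\cdot t}P(\omega+u\nu)$ is a polynomial in $e^{iu}$ with constant term $c_t$. Jensen's formula gives
$$
\log|c_t|\le\frac1{2\pi}\int_0^{2\pi}\log|P(\omega+u\nu)|\,du.
$$
Averaging over $\omega$ yields $\log|c_t|\le\int\log|P|$. By concavity, the integral over $B$ is at most $|B|\log\|P\|_B$. On the rest of the torus, $|P|\le\sum_s|c_s|$. ∎
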